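# A Short Proof of the Sparse-Oracle Inequality for State-Adaptive Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arvanitis and Stengos (2026) show that a sparse neural gate combines a library of predictors almost as well as the best ideal sparse gate, and that empirical near-minimizers recover the set of optimal gates. We derive both results from one observation: the loss of the worst candidate bounds every averaged loss and controls its dependence on the weights. The proofs retain the original rate and constants but use no sub-Gaussian tails, compactness, or intermediate sieve oracle. For independent, conditionally centered exchangeable, and martingale samples, the same observation removes the need for the high-level concentration assumption. Both tails of the empirical risk reduce to lower tails of nonnegative variables, and fourth moments suffice.

**Keywords:** Model averaging; Neural sieves; Oracle inequalities; Set consistency; Maximal inequalities.

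## 1 Introduction

A forecaster with several imperfect models may want their weights to depend on the state of the economy. The weights then become functions, and estimating them incurs both sampling and approximation error. Softmax gates have long served this purpose in mixtures of experts (Jacobs et al., 1991). Recent work establishes asymptotic optimality and weight consistency for neural gates that combine pre-trained predictors or generative models (Gao et al., 2026; Gong et al., 2026).

Arvanitis and Stengos (2026), henceforth AS, also allow a search over sparse sets of state variables, dependent observations, and a set-valued target. Their central result is the sparse-oracle inequality, Theorem 4.8. It incorporates the uniform concentration bound of their Theorem 4.7 and leads to the set consistency result of their Theorem 4.10. We know of no proof of these statements other than the original one.

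This paper proves all three by a shorter route, based on the loss $F$ of the worst candidate. First, one pointwise inequality involving $F$ replaces four separate continuity estimates. Second, a direct comparison with the ideal class removes the population sieve oracle and the existence and compactness arguments. Third, the same comparison gives Hausdorff consistency without the compatibility condition that AS add in their proof. Fourth, both a loss $\ell$ and its complement $F-\ell$ are nonnegative. In three of the four sampling schemes of AS, this replaces Orlicz norms and Bernstein inequalities by the bound $e^{-x}\le 1-x+x^2/2$ for $x\ge0$.

The ingredients are classical. Writing an averaged error as an average of errors is routine in forecast combination (Bates and Granger, 1969; Hansen, 2007). Passing from a net to a whole class through a random Lipschitz constant is standard (Newey, 1991), as is the comparison argument for approximate minimizers (van der Vaart, 2000, Ch. 5). AS use both of the latter. Set estimation by slowly shrinking level sets follows Chernozhukov et al. (2007); see Chen et al. (2011) for sieves.

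The lower-tail bound for nonnegative variables, including a martingale form, appears in Maurer (2003). The maximal inequality we deduce from it is a first-moment version of Nemirovski's inequality, which Dümbgen et al. (2010) prove by norm smoothness, by symmetrization, and by truncation. Applying the lower-tail bound to $F-\ell$ avoids those devices. That step is elementary and may be folklore.

Section 2 fixes notation. Section 3 states the results and compares the two proofs, and Section 4 concludes. All proofs are in the Supplement, and none invokes a result of AS.

## 2 Sparse State-Adaptive Averaging

Let $Z_1,\dots,Z_n$, $n\ge2$, be possibly dependent observations, each with the law $\mathbb P$ of $Z=(Y,X,S)$, where $S\in\mathcal S\subseteq\mathbb R^d$. Write $\mathbb P[h]$ and $\mathbb P_n[h]$ for population and sample means. As in the theory of AS, the candidates $f_1,\dots,f_M$ are fixed measurable functions. Nonmeasurable events, if any, are assessed in outer probability.

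Fix $1\le s\le d$ and let $\mathcal A_s=\{A\subseteq\{1,\dots,d\}:|A|\le s\}$. A *gate* is a pair $g=(A,w)$, where $A\in\mathcal A_s$ and $w$ is a measurable map from $\mathcal S$ to the probability simplex in $\mathbb R^M$ that depends only on the coordinates in $A$. Its loss and risks are

$$
\ell_g(Z)=\Big(Y-\sum_{m=1}^M w_m(S)f_m(X)\Big)^2,\qquad R(g)=\mathbb P[\ell_g],\qquad R_n(g)=\mathbb P_n[\ell_g].
$$

For $g=(A,w)$ and $g'=(A',v)$, put

$$
d_\infty(w,v)=\sup_{x\in\mathcal S}\|w(x)-v(x)\|_\infty,\qquad \rho(g,g')=\mathbf 1\{A\ne A'\}+d_\infty(w,v).
$$

Each support $A$ carries a nonempty ideal class $\mathcal W_A^0$ and a nonempty sieve $\mathcal W_{A,n}$ of such maps. Let $\mathcal G^0$ and $\mathcal G_n$ be the corresponding sets of gates. The oracle risk and the approximation error are

$$
R^\star=\inf_{g\in\mathcal G^0}R(g),\qquad a_n=\max_{A\in\mathcal A_s}\ \sup_{w\in\mathcal W^0_A}\ \inf_{v\in\mathcal W_{A,n}}d_\infty(v,w).
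$$

Given a penalty $\mathcal P_n$, let $Q_n=R_n+\mathcal P_n$ and $Q_n^{\inf}=\inf_{\mathcal G_n}Q_n$. The estimator is any $\widehat g\in\mathcal G_n$ with

$$
Q_n(\widehat g)\le Q_n^{\inf}+\varepsilon_n^{\rm NN}, \tag{1}
$$

where the optimization tolerance $\varepsilon_n^{\rm NN}\ge0$ may be random.

The sieve implemented by AS consists of maps

$$
w_\theta(x)=\operatorname{softmax}\big(W_2(W_1x_A+b_1)_++b_2\big),\qquad x_A\in[-R_S,R_S]^{|A|}, \tag{2}
$$

with $H_n$ hidden units and all parameters bounded in absolute value by $B_n\ge1$. Set

$$
K_n=H_n(s+M+1)+M,\qquad \mathfrak L_n=B_n\big(1+H_nB_n(s+1)(R_S+1)\big).
$$

## 3 Statistical Theory

### 3.1 Setup and Regularity Conditions

Define the *worst-candidate loss*

$$
F(Z)=\max_{m\le M}\big(Y-f_m(X)\big)^2 .
$$

**Assumption 3.1 (Square-integrable errors).** *$\mathbb P[F]<\infty$.*

**Assumption 3.2 (Sieve complexity).** *There is $C\ge1$ such that, for all $0<\varepsilon<1$, each $\mathcal W_{A,n}$ contains an $\varepsilon$-net for $d_\infty$ with at most $(C\mathfrak L_n/\varepsilon)^{K_n}$ elements.*

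By an $\varepsilon$-net of $\mathcal G_n$ we mean the set of gates obtained by choosing a deterministic finite $\varepsilon$-net in each $\mathcal W_{A,n}$.

**Assumption 3.3 (Finite-net concentration).** *There are constants $C_0,C_1,c>0$ and a deterministic sequence $b_n\ge1$ such that, for all $0<\varepsilon<1$, every $\varepsilon$-net $\mathcal N$ of $\mathcal G_n$, and all $1\le x\le n$,*

$$
\Pr\left[\max_{\mathcal N}|R_n-R|>C_0\left(\sqrt{\frac{\log|\mathcal N|+x}{n}}+\frac{b_n(\log|\mathcal N|+x)}{n}\right)\right]\le C_1e^{-cx}. \tag{3}
$$

**Assumption 3.4 (Bounded penalty).** *$|\mathcal P_n|\le\pi_n$ on $\mathcal G_n$ for a deterministic sequence $\pi_n$.*

These four conditions follow from Assumptions 4.2, 4.3, 4.1, and 4.4 of AS, respectively. The first is much weaker than its counterpart, which imposes conditional sub-Gaussian tails and hence finite moments of every order. Define

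$$
V_n=K_n\log(C\mathfrak L_nn)+s\log(ed/s),\qquad r_n=\sqrt{\frac{V_n}{n}}+\frac{b_nV_n}{n}.
$$

This is the rate of AS, up to their unspecified constant in $V_n$. Note that $V_n\ge1$, so $r_n\ge1/n$.

Finally, let $C_R$ be any finite constant such that $|R(A,w)-R(A,v)|\le C_R\,d_\infty(w,v)$ for all ideal and sieve gates with a common support. Lemma S.1 shows that $2M\,\mathbb P[F]$ is one such constant.

### 3.2 Uniform Concentration and Sparse-Oracle Risk

**Theorem 3.5 (Sparse-oracle inequality; Theorems 4.7 and 4.8 of AS).** *Under Assumptions 3.1–3.4,*

$$
\zeta_n:=\sup_{\mathcal G_n}|R_n-R|=O_p(r_n),\qquad \sup_{\mathcal G_n}|Q_n-R|=O_p(r_n+\pi_n), \tag{4}
$$

*and*

$$
R(\widehat g)-R^\star\le 2\zeta_n+C_Ra_n+2\pi_n+\varepsilon_n^{\rm NN}=O_p\big(r_n+a_n+\pi_n+\varepsilon_n^{\rm NN}\big). \tag{5}
$$

In particular, the bound is $o_p(1)$ when the four error terms vanish. It is $O_p(r_n)$ when the last three are of order $r_n$.

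**Remark 3.6 (Direction of the bound).** AS also write the conclusion as $R(\widehat g)-R^\star=O_p(\cdot)$ and $R(\widehat g)\to_pR^\star$. Their argument, like ours, bounds the difference from above. The two-sided statements follow whenever $R\ge R^\star$ on $\mathcal G_n$. This holds if the sieves lie in the ideal classes, and it holds for large $n$ under Assumption 3.7 below.

Without some such condition the two-sided statements are false. Take $d=s=1$, $Y=S=0$, $M=2$, $f_1=0$, $f_2=1$, no penalty, and the full sieve (2) with $H_n=B_n=1$. Let each ideal class contain only the constant map $(1/2,1/2)$. The hypotheses of AS's Theorem 4.8 hold, with $\zeta_n=a_n=0$ and $R^\star=1/4$. However, output biases $(1,-1)$ and all other parameters zero give risk $(1+e^2)^{-2}<1/4$. The exact minimizer does at least this well for every $n$.

### 3.3 Pseudo-True Gates and Set Consistency

For deterministic $\tau_n\ge0$, define

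$$
\mathcal E^\star=\{g\in\mathcal G^0:R(g)=R^\star\},\qquad \widehat{\mathcal E}_n=\{g\in\mathcal G_n:Q_n(g)\le Q_n^{\inf}+\tau_n+\varepsilon_n^{\rm NN}\}.
$$

The next condition is Assumption 4.9 of AS. We use the convention $\inf\varnothing=+\infty$.

**Assumption 3.7 (Risk separation).** *There is $n_0$ such that, for every $t>0$,*

$$
\Delta(t):=\inf\Big\{R(g)-R^\star:\ g\in\mathcal G^0\cup\bigcup_{n\ge n_0}\mathcal G_n,\ \ \rho(g,\mathcal E^\star)\ge t\Big\}>0 .
$$

**Theorem 3.8 (Set consistency; Theorem 4.10 of AS).** *Let Assumptions 3.1–3.4 and 3.7 hold, and let $r_n+a_n+\pi_n+\varepsilon_n^{\rm NN}+\tau_n\to_p0$. Then*

$$
\sup_{g\in\widehat{\mathcal E}_n}\rho(g,\mathcal E^\star)\to_p0 .
$$

*If also $r_n+a_n+\pi_n=o(\tau_n)$, then the Hausdorff distance under $\rho$ between $\widehat{\mathcal E}_n$ and $\mathcal E^\star$ tends to zero in probability.*

AS prove the Hausdorff statement under the additional hypothesis $\chi_n=o(\tau_n)$, where $\chi_n=[R^\star-\inf_{\mathcal G_n}R]_+$ (Theorem 3.16 of their supplement). Our proof shows that Assumption 3.7 already forces $\chi_n=0$ for $n\ge n_0$.

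### 3.4 Primitive Conditions

Assumptions 3.2 and 3.3 are hypotheses of the theorems of AS, so the proofs of Theorems 3.5 and 3.8 do not depend on this subsection. The following results show that the first assumption is automatic for the implemented network and that the second can often be dropped.

**Proposition 3.9 (Entropy of the shallow gate).** *Every sieve of the form (2) satisfies Assumption 3.2 with $C=3$.*

**Proposition 3.10 (Concentration from nonnegativity).** *Suppose $\sigma^2:=\mathbb P[F^2]<\infty$. Let $\mathcal N$ be a nonempty finite set of gates, and let $(Z_i)$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$ with*

$$
\mathbb E[\ell_g(Z_i)\mid\mathcal F_{i-1}]=R(g)\qquad(g\in\mathcal N,\ 1\le i\le n). \tag{6}
$$

*Then*

$$
\mathbb E\max_{\mathcal N}|R_n-R|\le\frac{\sigma}{\sqrt n}\Big(1+\sqrt{2\log(2|\mathcal N|)}\Big). \tag{7}
$$

*If (6) holds for the nets of Assumption 3.2, then Theorems 3.5 and 3.8 hold without Assumption 3.3 and with $r_n$ replaced by $\sqrt{V_n/n}$.*

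Condition (6) covers schemes (i), (iii), and (iv) of Proposition 3.4 in the supplement of AS. For independent observations and martingale-difference losses, use the natural filtration. For conditionally centered exchangeable observations, adjoin the directing $\sigma$-field to it. In all three cases, fourth moments of the candidate errors are enough.

### 3.5 Implications

The table compares the two arguments. Numbers in the middle column refer to the supplement of AS.

| Step | Original argument | Present argument |
|---|---|---|
| Continuity of losses and risks | Separate estimates in Lemmas 3.3 and 3.7 and Theorems 3.5 and 3.11 | Lemma S.1 |
| Passage from net to sieve | Theorem 3.5 | The same step, (S2) |
| Oracle inequality | Existence of a sieve oracle, Theorem 3.14, and a second comparison leaving an $o(a_n)$ remainder | One comparison, (S3), with no remainder |
| Hausdorff consistency | Compactness from Lemma 3.7 and a condition on $\chi_n$ | (S3) again |
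| Sampling schemes (i), (iii), (iv) | Sub-Gaussian tails, an Orlicz product inequality, and two Bernstein inequalities | $0\le\ell_g\le F$ and a quadratic bound on $e^{-x}$ |

We claim no simplification of the passage from net to sieve. Strongly mixing samples, scheme (ii) of AS, are covered here only through Assumption 3.3, and we give no new verification of it for them. The explicit bound on $a_n$ and the forward-selection guarantees of AS are separate results, on which the theorems above do not depend.

## 4 Conclusion

The simplex constraint supplies the regularity of the losses that the sparse-oracle theory needs. It places all of them below one integrable function, which also controls their increments. Given concentration on a finite net, a single comparison then yields the oracle inequality and both directions of set consistency. For conditionally centered losses, the same function also provides the concentration.

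---

# Supplement: Proofs

## S.1 The Oracle Inequality

**Lemma S.1 (Worst-candidate bound).** *For all gates $g=(A,w)$ and $g'=(A',v)$,*

$$
0\le\ell_g\le F,\qquad|\ell_g-\ell_{g'}|\le2MF\,d_\infty(w,v). \tag{S1}
$$

*Proof.* Let $u_m=Y-f_m(X)$, so that $|u_m|\le\sqrt F$. Since $w=w(S)$ is a probability vector, $\ell_g=(w^\top u)^2\le F$. Moreover,

$$
|\ell_g-\ell_{g'}|=|(w-v)^\top u|\,|(w+v)^\top u|\le M\,d_\infty(w,v)\sqrt F\cdot2\sqrt F.\qquad\square
$$

*Proof of **Theorem 3.5**.* Since $|\mathcal A_s|\le(ed/s)^s$, Assumption 3.2 gives a $(1/n)$-net $\mathcal N_n$ of $\mathcal G_n$ with $\log|\mathcal N_n|\le V_n$. By (S1),

$$
\zeta_n\le\max_{\mathcal N_n}|R_n-R|+\frac{2M}{n}\big(\mathbb P_n[F]+\mathbb P[F]\big). \tag{S2}
$$

For $1\le x\le n$ we have $\log|\mathcal N_n|+x\le2xV_n$. By (3), the first term therefore exceeds $2xC_0r_n$ with probability at most $C_1e^{-cx}$. The second term has mean $4M\,\mathbb P[F]/n$. Both terms are thus $O_p(r_n)$. Since $|Q_n-R|\le\eta_n:=\zeta_n+\pi_n$ on $\mathcal G_n$, this proves (4).

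Let $g^0\in\mathcal G^0$ and $a>a_n$. By the definition of $a_n$, some $g'\in\mathcal G_n$ has the same support as $g^0$ and satisfies $\rho(g',g^0)\le a$. Hence

$$
Q_n^{\inf}\le Q_n(g')\le R(g^0)+C_Ra+\eta_n. \tag{S3}
$$

Take the infimum over $g^0$ and $a$, and combine the result with $R\le Q_n+\eta_n$. This gives

$$
R(g)-R^\star\le Q_n(g)-Q_n^{\inf}+C_Ra_n+2\eta_n\qquad\text{for every }g\in\mathcal G_n. \tag{S4}
$$

Setting $g=\widehat g$ and using (1) proves (5). $\square$

## S.2 Set Consistency

*Proof of **Theorem 3.8**.* The set $\mathcal E^\star$ is nonempty. Otherwise every ideal gate would enter the infimum defining $\Delta(1)$, giving $\Delta(1)\le0$.

By (S4), every $g\in\widehat{\mathcal E}_n$ satisfies

$$
R(g)-R^\star\le\tau_n+\varepsilon_n^{\rm NN}+C_Ra_n+2\eta_n=o_p(1).
$$

Fix $t>0$ and let $n\ge n_0$. With probability tending to one this bound is below $\Delta(t)$, and then all of $\widehat{\mathcal E}_n$ lies within $t$ of $\mathcal E^\star$. This proves the first claim.

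For the second, let $g\in\mathcal G_n$ with $n\ge n_0$. If $\rho(g,\mathcal E^\star)>0$, separation gives $R(g)>R^\star$. If $\rho(g,\mathcal E^\star)=0$, (S1) gives $R(g)=R^\star$. Thus $R\ge R^\star$ on $\mathcal G_n$, and

$$
Q_n^{\inf}\ge R^\star-\eta_n. \tag{S5}
$$

Apply (S3) to any $g^0\in\mathcal E^\star$ with $a=a_n+1/n$. By (S5), its approximant $g'$ satisfies

$$
Q_n(g')-Q_n^{\inf}\le C_R(a_n+1/n)+2\eta_n=o_p(\tau_n).
$$

This bound does not depend on $g^0$. With probability tending to one, every point of $\mathcal E^\star$ therefore lies within $a_n+1/n$ of $\widehat{\mathcal E}_n$. Together with the first claim, this gives Hausdorff convergence. $\square$

**Remark S.2 (A weaker reading of separation).** Suppose $n_0$ in Assumption 3.7 is allowed to depend on $t$. The proof of the first claim is unchanged. In the second, replace (S5) by $Q_n^{\inf}\ge R^\star-\chi_n-\eta_n$, which holds by the definition of $\chi_n$. Hausdorff convergence then follows when $\chi_n=o(\tau_n)$. Theorem 3.16 in the supplement of AS is thus recovered under either reading.

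## S.3 Verification of the Primitive Conditions

*Proof of **Proposition 3.9**.* This is the usual parameter-grid argument, which AS also use. Put $\kappa=(s+1)(R_S+1)$ and suppose $\|\theta-\theta'\|_\infty\le\delta$. Each hidden unit is bounded by $B_n\kappa$ and changes by at most $\kappa\delta$. Each logit therefore changes by at most

$$
(1+2H_nB_n\kappa)\delta\le2\delta\mathfrak L_n/B_n.
$$

Row $m$ of the softmax Jacobian has absolute sum $2w_m(1-w_m)\le1/2$. Hence $d_\infty(w_\theta,w_{\theta'})\le\delta\mathfrak L_n/B_n$.

The parameter cube has dimension at most $K_n$. Divide it into at most $\lceil2\mathfrak L_n/\varepsilon\rceil^{K_n}\le(3\mathfrak L_n/\varepsilon)^{K_n}$ cells of side at most $\varepsilon B_n/\mathfrak L_n$. Choosing one admissible parameter from each cell that contains one gives the required net. $\square$

*Proof of **Proposition 3.10**.* Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. For measurable $0\le h\le F$, put

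$$
D(h)=\sum_{i=1}^n\big(\mathbb E_i[h(Z_i)]-h(Z_i)\big),\qquad T=\sum_{i=1}^n\mathbb E_i[F(Z_i)^2].
$$

Let $\mathcal H=\{\ell_g,\ F-\ell_g:g\in\mathcal N\}$. By (S1), every member of $\mathcal H$ lies between $0$ and $F$. Condition (6) gives $D(\ell_g)=n(R(g)-R_n(g))$, and linearity gives $-D(\ell_g)=D(F-\ell_g)-D(F)$. Therefore

$$
n\max_{\mathcal N}|R_n-R|\le\max_{h\in\mathcal H}D(h)+|D(F)|. \tag{S6}
$$

Martingale differences are orthogonal, so $\mathbb E|D(F)|\le\sigma\sqrt n$.

Let $\lambda>0$ and $h\in\mathcal H$. As in Maurer (2003), the inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $1+y\le e^y$ give

$$
\mathbb E_i\big[e^{-\lambda h(Z_i)}\big]\le\exp\Big(-\lambda\,\mathbb E_i[h(Z_i)]+\tfrac{\lambda^2}{2}\,\mathbb E_i[F(Z_i)^2]\Big).
$$

Successive conditioning yields $\mathbb E\exp(\lambda D(h)-\lambda^2T/2)\le1$. We now take the standard step for finite maxima (Boucheron et al., 2013, Sec. 2.5): bound the largest of these exponentials by their sum and apply Jensen's inequality. Since $\mathbb ET=n\sigma^2$,

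$$
\lambda\,\mathbb E\max_{h\in\mathcal H}D(h)-\tfrac{\lambda^2}{2}n\sigma^2\le\log(2|\mathcal N|).
$$

Optimizing over $\lambda$ gives $\mathbb E\max_{\mathcal H}D\le\sigma\sqrt{2n\log(2|\mathcal N|)}$. Substitution in (S6) proves (7).

Finally, Assumption 3.3 was used only to bound the first term in (S2). By (7) and Markov's inequality, that term is $O_p(\sqrt{V_n/n})$. The remaining steps use only $r_n\ge1/n$, which also holds for $\sqrt{V_n/n}$. $\square$
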